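\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\C}{\mathbf C}
\newcommand{\Sh}{\mathbb S}
\newcommand{\M}{\mathbb M}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbb I\{#1\}}
\newcommand{\toP}{\overset{\Pp}{\longrightarrow}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Joint maximum composite likelihood estimation for Brown--Resnick random fields of any smoothness\\ over a fixed domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Max-stable random fields are usually fitted by composite likelihood. We consider one realization of a planar Brown--Resnick field with semi-variogram $\sigma^2\|x\|^\alpha/2$, sampled in a fixed window by a Poisson process of intensity $N$. The pairwise and triplewise likelihoods are built on the Delaunay triangulation of the sites. Chenavier and Robert studied the resulting estimators when $\alpha<1$ and one parameter is known. We obtain their limits for every $\alpha\in(0,2)$, with both parameters unknown. The joint estimator of $\alpha$ converges at the exact rate $N^{\min(\alpha/4,\,1-\alpha/2)}$, and that of $\sigma^2$ is slower by a factor $\log N$. A phase transition occurs at $\alpha=4/3$. Below this value, the limit is the local time of the interfaces of the canonical tessellation, compensated by the integral of the reciprocal of the field. This random compensator corrects the deterministic centering stated previously. Above $4/3$, the limit is a renormalized Dirichlet energy, and at $4/3$ both terms are present. In all cases the limit has a density and is not Gaussian.
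\end{abstract}

\noindent\textit{AMS (2020):} 62G32, 62M30, 60F05, 60G22.

\section{Introduction}

Max-stable random fields play for spatial extremes the role that Gaussian fields play for spatial averages, and the Brown--Resnick field is among the most widely used of them. Its density at $n$ sites is a sum over all partitions of these sites. For this reason, its parameters are commonly estimated by maximizing a sum of bivariate or trivariate log-densities.

This paper concerns the behaviour of such estimators when a single realization is sampled more and more densely in a bounded window. We show that scale and smoothness can be estimated simultaneously, whatever the true smoothness, and we find the exact rates and the limits. We begin with the earlier work on Gaussian fields, on squared increments and on max-stable fields.

\subsection{Gaussian random fields under fixed-domain asymptotics}

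For a fractional Brownian surface observed at $N$ points of a grid, the smoothness can be estimated at rate $N^{1/2}$ \cite{ZS}. When the scale is also unknown, the two scores are asymptotically collinear. Brouste and Fukasawa \cite{BF} overcame this for fractional Gaussian noise by means of non-diagonal rate matrices; see \cite{SW26} for recent results on Gaussian fields. Composite likelihoods can be much less accurate than the full likelihood, and can have non-Gaussian limits \cite{BL}.

\subsection{Squared increment sums and non-Gaussian limits}

Two mechanisms are known to make sums of squared increments non-Gaussian. The first is long memory. The quadratic variation of a fractional Brownian motion with Hurst index above $3/4$ has a Rosenblatt limit \cite{Taqqu}, and Nourdin, Nualart and Tudor \cite{NNT} extended this to variations weighted by a smooth function of the path. The second is the crossing of a level, which produces a local time. It was studied by Podolskij and Rosenbaum \cite{PR} for the absolute value of a fractional Brownian motion, and by Robert \cite{Robert} for Brown--Resnick processes on the line generated by exponential martingales.

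\subsection{Composite likelihood for max-stable random fields}

With fixed sites and independent replications, composite likelihood estimators are asymptotically Gaussian \cite{PRS,HD}. The fixed-domain problem was introduced by Chenavier and Robert \cite{CR}, whose paper is our starting point. They select pairs and triples through the Delaunay triangulation of a Poisson sample of intensity $N$. Building on \cite{CRa,CRb}, their Theorem~3 states that for $\alpha<1$ the squared increment sums are governed by an aggregated local time $L_Z$. Their Theorem~6 gives, for $\alpha<1$ and one known parameter, the rates $N^{\alpha/4}$ for the scale and $N^{\alpha/4}\log N$ for the smoothness, with limits proportional to $L_Z-\E[L_Z]$. They leave open the range $\alpha\ge1$ and the joint estimation of the two parameters.

\subsection{Contributions of the paper}

The first contribution is a limit theorem for weighted squared increment sums, valid for all $\alpha\in(0,2)$; see Theorem~\ref{th:inc}. Both mechanisms are at work. Crossings contribute at order $N^{-\alpha/4}$ and, for $\alpha>1$, long memory contributes at order $N^{-(2-\alpha)/2}$. The transition is thus at $\alpha=4/3$. The splitting into a one-trajectory term and a crossing term is taken from \cite{CR,CRb}. The one-trajectory term has discontinuous weights, namely the indicators of the cells of the tessellation. We treat it by conditioning on the values of the spectral functions at two points.

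The second contribution is the solution of both open problems, for the pairwise and for the triplewise likelihood; see Theorem~\ref{th:main}. The result holds for global maximizers. Proposition~\ref{pr:nondeg} shows that all the rates are exact.

The third contribution is a correction. In the range covered by \cite[Theorem~6]{CR}, we confirm the rates, but the limit is proportional to $L_Z-\frac12\int\eta(x)^{-1}\,dx$, where $\eta$ is the observed field, and not to $L_Z-\E[L_Z]$. Our proofs use none of the limit theorems of \cite{CR,CRa,CRb}.

Section~\ref{sec:prel} presents the model, the design and the two limiting functionals. Section~\ref{sec:inc} deals with increments and Section~\ref{sec:cl} with the estimators. The proofs and the technical lemmas form Sections~\ref{sec:proofs} and~\ref{sec:lemmas} of the Supplementary material.

\section{Preliminaries}\label{sec:prel}

\subsection{Max-stable Brown--Resnick random fields}

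Let $\sigma_0>0$ and $\alpha_0\in(0,2)$ be the true parameters, and let $\C=(-1/2,1/2]^2$. We use throughout
\[
H=\frac{\alpha_0}2,\qquad \kappa=\min\Big(\frac{\alpha_0}{2},\,2-\alpha_0\Big),\qquad
\eps=N^{-1/2},\qquad \delta=\sigma_0\eps^{H},\qquad c_0=\frac{2}{3\sqrt\pi}.
\]
Let $\zeta_1>\zeta_2>\cdots$ be a Poisson process on $(0,\infty)$ with intensity $\zeta^{-2}d\zeta$. Independently, let $W_1,W_2,\dots$ be independent copies of a continuous centered Gaussian field $W$ on $\R^2$ with $W(0)=0$ and $\Var(W(x)-W(x'))=\sigma_0^2\|x-x'\|^{\alpha_0}$. The Brown--Resnick field is $\eta=e^X$, where
\[
X(x)=\max_{j\ge1}Z_j(x),\qquad Z_j(x)=\log\zeta_j+W_j(x)-\tfrac12\sigma_0^2\|x\|^{\alpha_0}.
\]
The law of the unlabelled family $\{Z_j\}$ is invariant under translations of $\R^2$ \cite{KSH}, and $1/\eta(x)$ is standard exponential. Let $J(x)$ be the smallest index attaining the maximum at $x$. Up to ties, the sets $\{J=j\}$ are the cells of the canonical tessellation \cite{DK}. Let $\gap(x)$ be the difference between the two largest of the values $Z_j(x)$.

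\subsection{Delaunay triangulation}

Let $P_N$ be a Poisson process of intensity $N$ on $\R^2$, independent of the field. Fix $m\in\{2,3\}$. Let $\mathcal T_N$ be the set of Delaunay edges ($m=2$) or triangles ($m=3$) whose lexicographically first vertex $x_T$ lies in $\C$. These are the sets $E_N$ and $DT_N$ of \cite{CR}. We write $T=x_T+\eps S_T$, where the \emph{shape} $S_T$ belongs to
\[
\Sh=\{S=(s_1,\dots,s_m): s_1=0,\ \text{the } s_i\in\R^2\text{ are distinct}\}.
\]
For an edge $e=\{i,j\}$, $i<j$, and $y\in\R^m$, put $\Delta_ey=y_j-y_i$, and
\[
d_e=\|s_j-s_i\|,\qquad \rho_S=1+\max_ed_e,\qquad l_S=1+\max_e|\log d_e|.
\]
By stationarity and scaling, there is a finite measure $\mu$ on $\Sh$ such that, for $\phi\ge0$,
\[
\E\Big[\frac1N\sum_{T\in\mathcal T_N}\phi(x_T,S_T)\Big]=\int_\C\int_\Sh\phi(x,S)\,\mu(dS)\,dx .
\]
Once normalized, $\mu$ is the law of the typical edge or cell, up to translation. The typical cell has vertices $Ru_1,Ru_2,Ru_3$. Here $R$ has density $2\pi^2r^3e^{-\pi r^2}$, and the unit vectors $(u_1,u_2,u_3)$ are independent of $R$, with density proportional to the area of their convex hull \cite[Theorem~10.4.4]{SW}. The typical edge length is $D=R\|u_1-u_2\|$. As this area is at most $\|u_1-u_2\|$,
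\begin{equation}\label{eq:mom}
\mu(e^{\rho_S})<\infty,\qquad \mu(d_e^{-p})<\infty\quad\text{for }0\le p<2 .
\end{equation}

\subsection{Local time and renormalized energy}

Let $\nabla_\eps$ be the vector of forward difference quotients of step $\eps$ along the two axes.

\begin{proposition}\label{pr:exist}
For $\alpha_0\in(0,2)$, the limit
\[
L_Z=\lim_{s\downarrow0}\frac1{2s}\int_\C\ind{\gap(x)\le s}\,dx
\]
exists in probability. For $\alpha_0\in(1,2)$, so does the limit
\[
\mathcal D_Z=\lim_{\eps\downarrow0}\sum_{j\ge1}\int_\C\ind{J(x)=j}
\big(\|\nabla_\eps Z_j(x)\|^2-2\sigma_0^2\eps^{\alpha_0-2}\big)\,dx .
\]
\end{proposition}

Where $Z_j$ and $Z_k$ are the two largest functions, the gap equals $|Z_k-Z_j|$. Hence $L_Z$ is the sum over $j<k$ of the local times at zero of $Z_k-Z_j$ on these regions, which is the functional of \cite{CR}. The variable $\mathcal D_Z$ is the Dirichlet energy of $X$ inside the cells, with its divergent part removed.

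\section{Increments of a Brown--Resnick random field}\label{sec:inc}

\subsection{Empirical distribution of normalized increments}

For a simplex $x+\eps S$, define
\[
v=\delta^{-1}\big(X(x+\eps s_i)-X(x)\big)_{i\le m},\qquad U_e^{(\eta)}=d_e^{-H}\Delta_ev .
\]
We add an index $T$ when the simplex is $T\in\mathcal T_N$. Since $v_1=0$, we also view $v$ as an element of $\R^{m-1}$. Let $\gamma_S$ be the law of $G_S=(W(s_i)/\sigma_0)_{i\le m}$. For a function $\phi$ on $\R\times\R^{m-1}\times\Sh$, set
\[
\M_N(\phi)=\frac1N\sum_{T\in\mathcal T_N}\phi(X(x_T),v_T,S_T),\qquad
\M(\phi)=\int_\C\!\int_\Sh\!\int\phi(X(x),v,S)\,\gamma_S(dv)\,\mu(dS)\,dx .
\]
The function $\Psi(y_1,v,S)=|y_1|+\max_ed_e^{-H}|\Delta_ev|+l_S$ has compact sublevel sets.

\begin{proposition}\label{pr:lln}
Let $\phi_N$ converge locally uniformly to a continuous function $\phi$, and assume that $\M_N(|\phi_N|\Psi)=O_\Pp(1)$. Then $\M(|\phi|)<\infty$ almost surely, and $\M_N(\phi_N)\toP\M(\phi)$.
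\end{proposition}

Thus the increments are averaged out in the limit, but the level $X(x)$ is not.

\subsection{Limit behaviour of squared increment sums}

A \emph{weight} is a family of continuous functions $w_e$ on $\Sh$ that belong to $L^p(\mu)$ for some $p>2$, and such that $w_e(S)$ is a fixed function of $d_e$ and of the unordered list of edge lengths. Put
\[
\Lambda_0=-2c_0\sigma_0L_Z\,\ind{\alpha_0\le4/3}+\frac{\mathcal D_Z}{2\sigma_0^2}\,\ind{\alpha_0\ge4/3}.
\]

\begin{theorem}\label{th:inc}
Let $\alpha_0\in(0,2)$. For every weight, as $N\to\infty$,
\[
N^{\kappa/2-1}\sum_{T\in\mathcal T_N}\sum_ew_e(S_T)\big\{(U^{(\eta)}_{T,e})^2-1\big\}
\toP\mu\Big(\sum_ew_ed_e^{\kappa}\Big)\Lambda_0 .
\]
\end{theorem}

\section{The Delaunay-tapered composite likelihood approach}\label{sec:cl}

\subsection{Composite likelihood objective functions and estimators}

Let $f_T(\cdot\,;\sigma,\alpha)$ be the density of $X(T)=(X(x))_{x\in T}$ under the parameter $(\sigma,\alpha)$, and let
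\[
\ell_{m,N}(\sigma,\alpha)=\sum_{T\in\mathcal T_N}\log f_T(X(T);\sigma,\alpha).
\]
This is the criterion of \cite{CR}, up to a Jacobian that does not involve the parameter. Let $\mathrm S_\sigma\subset(0,\infty)$ and $\mathrm S_\alpha\subset[\alpha_-,\alpha_+]\subset(0,2)$ be compact sets with $\sigma_0$ and $\alpha_0$ in their interiors. We consider any measurable maximizers
\begin{gather*}
(\widehat\sigma_{m,N},\widehat\alpha_{m,N})\in\arg\max_{\mathrm S_\sigma\times\mathrm S_\alpha}\ell_{m,N},\\
\widetilde\sigma_{m,N}\in\arg\max_{\mathrm S_\sigma}\ell_{m,N}(\cdot,\alpha_0),\qquad
\widetilde\alpha_{m,N}\in\arg\max_{\mathrm S_\alpha}\ell_{m,N}(\sigma_0,\cdot).
\end{gather*}

For an array $g=(g_e)$ indexed by edges, with $g_{ii}=0$, let
\[
\Sigma(g)=\big(\tfrac12(g_{1i}+g_{1j}-g_{ij})\big)_{2\le i,j\le m}.
\]
Operations on arrays are entrywise. Let $\Gamma_e=\sigma^2(\eps d_e)^\alpha$, and let $\varphi_\Sigma$ be the centered Gaussian density with covariance $\Sigma$. The exponent measure of $X(T)$ has density
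\begin{equation}\label{eq:lambda}
\lambda(y)=e^{-y_1}\varphi_{\Sigma(\Gamma)}\big((y_i-y_1+\Gamma_{1i}/2)_{2\le i\le m}\big),
\end{equation}
and any vertex may play the role of the first one \cite{EMKS}. The distribution function of $X(T)$ is $e^{-V}$, where $V(y)=\int_{y'\not\le y}\lambda(y')\,dy'$. Differentiation gives
\[
f_T(y)=e^{-V(y)}\sum_{\mathcal P}\prod_{B\in\mathcal P}\lambda_B(y),\qquad
\lambda_B(y)=\int_{y'_{B^c}\le y_{B^c}}\lambda(y_B,y'_{B^c})\,dy'_{B^c},
\]
where $\mathcal P$ runs over the partitions of $\{1,\dots,m\}$. We write this as $f_T=e^{-V}\lambda\,(1+\Xi)$, with
\[
\Xi=\lambda^{-1}\sum_{|\mathcal P|\ge2}\prod_{B\in\mathcal P}\lambda_B .
\]

\subsection{Asymptotic score functions}

In the spirit of \cite{BF}, we separate the two parameters by passing to $\vartheta=(t,\beta)$, where
\begin{equation}\label{eq:param}
\beta=\alpha-\alpha_0,\qquad t=\log(\sigma^2/\sigma_0^2)+\beta\log\eps .
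\end{equation}
Then $\Gamma_e=\delta^2e^td_e^{\alpha_0+\beta}$. Put $\Sigma_\vartheta=\Sigma(e^td^{\alpha_0+\beta})$, $\bar\Gamma=(\Gamma_{1i})_{2\le i\le m}$ and $y_i=y_1+\delta v_i$. We obtain
\begin{equation}\label{eq:split}
\log f_T(y)=-y_1-e^{-y_1}-(m-1)\log(\delta\sqrt{2\pi})+\mathcal G(\vartheta)+\mathcal E(\vartheta),
\end{equation}
where $\mathcal G=-\frac12\log\det\Sigma_\vartheta-\frac12v^\top\Sigma_\vartheta^{-1}v$ and $\mathcal E=\mathcal E_1+\mathcal E_2+\mathcal E_3$, with
\[
\mathcal E_1=-\tfrac12\bar\Gamma^\top\Sigma(\Gamma)^{-1}(\delta v+\bar\Gamma/4),\qquad
\mathcal E_2=e^{-y_1}-V(y),\qquad \mathcal E_3=\log(1+\Xi).
\]
Maximizing $\ell_{m,N}$ amounts to maximizing $K_N(\vartheta)=\M_N(\mathcal G(\vartheta)+\mathcal E(\vartheta))$.

For two arrays $g,g'$, define the Gaussian information form
\[
I_S(g,g')=\tfrac12\tr\big\{\Sigma_0^{-1}\Sigma(d^{\alpha_0}g)\Sigma_0^{-1}\Sigma(d^{\alpha_0}g')\big\}.
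\]
When the arrays are functions of the edge lengths, set $\langle g,g'\rangle=\int I_S(g,g')\,\mu(dS)$. Finally, let
\begin{equation}\label{eq:Lambda}
\Lambda=c_0\sigma_0\Big(\int_\C\frac{dx}{\eta(x)}-2L_Z\Big)\ind{\alpha_0\le4/3}
+\frac{\mathcal D_Z}{2\sigma_0^2}\,\ind{\alpha_0\ge4/3}.
\end{equation}

\begin{proposition}\label{pr:score}
As $N\to\infty$, $\;N^{\kappa/2}\nabla K_N(0)\toP\big(\langle1,d^\kappa\rangle,\langle\log d,d^\kappa\rangle\big)^\top\Lambda$.
\end{proposition}

\subsection{Asymptotic properties of the estimators and discussion}

Let $d_*>0$ be determined by $\langle1,\log(d/d_*)\rangle=0$, and set
\[
\mathsf a_m=\frac{\langle1,d^\kappa\rangle}{\langle1,1\rangle},\qquad
\mathsf b_m=\frac{\langle\log(d/d_*),d^\kappa\rangle}{\langle\log(d/d_*),\log(d/d_*)\rangle}.
\]
These constants depend only on $m$ and $\alpha_0$. For pairs they reduce to $\mathsf a_2=\E[D^\kappa]$ and $\mathsf b_2=\Cov(D^\kappa,\log D)/\Var(\log D)$.

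\begin{theorem}\label{th:main}
Let $\sigma_0>0$, $\alpha_0\in(0,2)$, $m\in\{2,3\}$ and $\kappa=\min(\alpha_0/2,2-\alpha_0)$. As $N\to\infty$, the joint estimators satisfy
\[
N^{\kappa/2}(\widehat\alpha_{m,N}-\alpha_0)\toP\mathsf b_m\Lambda,\qquad
\frac{N^{\kappa/2}}{\log N}(\widehat\sigma_{m,N}^2-\sigma_0^2)\toP\frac{\sigma_0^2}{2}\,\mathsf b_m\Lambda .
\]
When the other parameter is known,
\[
N^{\kappa/2}\log N\,(\widetilde\alpha_{m,N}-\alpha_0)\toP-2\mathsf a_m\Lambda,\qquad
N^{\kappa/2}(\widetilde\sigma_{m,N}^2-\sigma_0^2)\toP\sigma_0^2\,\mathsf a_m\Lambda .
\]
\end{theorem}

\begin{proposition}\label{pr:nondeg}
For all $\alpha_0\in(0,2)$ and $m\in\{2,3\}$, we have $\mathsf a_m>0$ and $\mathsf b_m>0$. The law of $\Lambda$ is absolutely continuous and is not Gaussian.
\end{proposition}

We make three comments.

First, the limits are almost surely non-zero, so the rates are exact. The rate $N^{\kappa/2}$ improves with $\alpha_0$ until it reaches $N^{1/3}$ at $\alpha_0=4/3$, and then deteriorates. Passing from pairs to triples changes the leading error only by a deterministic factor.

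Second, not knowing the other parameter costs exactly a factor $\log N$ for each estimator. The two parameters are told apart through the variability of the Delaunay edge lengths, as the formula for $\mathsf b_2$ shows.

Third, we compare with \cite[Theorem~6]{CR}. For $\alpha_0<1$, Theorem~\ref{th:inc} identifies the constant of that paper as $c_{V_2}=-2c_0\sigma_0\E[D^{H}]$, and Theorem~\ref{th:main} gives
\[
N^{\alpha_0/4}(\widetilde\sigma_{2,N}^2-\sigma_0^2)\toP
c_{V_2}\sigma_0^2\Big(L_Z-\frac12\int_\C\frac{dx}{\eta(x)}\Big).
\]
The statement in \cite{CR} has $\E[L_Z]$ in place of the last term, which is not a constant. The difference comes from the first-order correction to the pairwise score, of the form $\omega(U_e^{(\eta)})(\eps d_e)^H/\eta(x_T)$. In \cite{CR} its normalized average is replaced by its expectation. By Proposition~\ref{pr:lln}, the factor $1/\eta(x_T)$ averages instead to $\int_\C\eta(x)^{-1}dx$. The same correction applies to the other three limits of that theorem. In the two triplewise limits, $c_{V_3}=-4c_0\sigma_0\mathsf a_3$ must also be halved, because a triangle carries two increments.

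\section{Conclusion}

One densely sampled realization of a Brown--Resnick field is enough for the Delaunay composite likelihoods to recover scale and smoothness together, for every $\alpha_0\in(0,2)$. All the estimation errors are asymptotically proportional to a single variable $\Lambda$. It comes from the interfaces of the canonical tessellation when $\alpha_0<4/3$, and from long memory inside the cells when $\alpha_0>4/3$. We have not studied the next order of the expansion, nor the accuracy of the limits in finite samples.

\newpage
\appendix
\noindent{\LARGE\bf Supplementary material}

\section{Proofs}\label{sec:proofs}

The letter $C$ denotes a finite positive constant that may change from line to line. It does not depend on $\eps$, on the sites or on the shapes. By \eqref{eq:mom}, the probability that some $T\in\mathcal T_N$ has $\rho_{S_T}>2\log N$ is $O(1/N)$. We therefore discard such simplices, and set all functionals to zero when $\rho_S>4|\log\eps|$. For small $\eps$, the remaining simplices lie in $\C^+=[-1,1]^2$.

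\subsection{Proof of Propositions \ref{pr:exist} and \ref{pr:lln} and of Theorem \ref{th:inc}}\label{sec:A1}

\noindent\textbf{Step 1. Reduction to finitely many Gaussian fields.}
All our quantities are functionals of the unlabelled family $\{Z_j\}$. By translation invariance, we may pin the $W_j$ at $o=(2,0)$ instead of $0$, so that
\[
Z_j(x)=\log\zeta_j+W_j(x)-\tfrac12\sigma_0^2\|x-o\|^{2H},\qquad W_j(o)=0.
\]
Let $\Omega_n$ be the event that $Z_j<Z_1\wedge Z_2$ on $\C^+$ for all $j>n$. Almost surely $j\zeta_j\to1$ and $\sup_{\C^+}|W_j|=o(\log j)$, so $\Pp(\Omega_n)\to1$. On $\Omega_n$, the functions $X$, $J$ and $\gap$ are determined on $\C^+$ by $Z=(Z_1,\dots,Z_n)$. To prove a convergence in probability, we may thus keep only these $n$ functions and condition on $(\zeta_j)$. In Steps 2--4, $Z$ is a Gaussian field with independent components, and constants may depend on $n$ and $(\zeta_j)$.

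\medskip\noindent\textbf{Step 2. Two-point estimates.}
Consider two simplices $x+\eps S$ and $x'+\eps'S'$, with $x,x'\in\overline\C$ and $r=\|x-x'\|>0$. Primes refer to the second one. The vector
\[
\mathcal N=\big(W_j(x),\,r^{-H}(W_j(x')-W_j(x))\big)_{j\le n}
\]
generates the same $\sigma$-field as $(Z(x),Z(x'))$. Its covariance matrix is non-singular and continuous for $x\ne x'$. Its diagonal entries lie in $[1/C,C]$, and the other entries are $O(r^H+r^{1-H})$. Hence its eigenvalues lie in $[1/C,C]$.

Let $U=U_e^{(j)}=(Z_j(p)-Z_j(q))/(\sigma_0\|p-q\|^H)$ be the normalized increment of $Z_j$ along an edge $e$ of the first simplex, with endpoints $p,q$. Define $U'=U_{e'}^{(j')}$ likewise. With $\psi(z)=\|p-z\|^{2H}-\|q-z\|^{2H}$,
\[
\Cov\big(U,W_j(z)-W_j(z')\big)=\frac{\sigma_0\{\psi(z')-\psi(z)\}}{2\|p-q\|^H}.
\]
Assume that $r\ge2(\eps\rho_S+\eps'\rho_{S'})$. Since $\|\cdot\|^H$ is subadditive, $|\psi(x)|\le2\|p-q\|^H(\eps\rho_S)^H$. Taylor's formula gives $|\psi(x')|\le C\|p-q\|r^{2H-1}$, $|\psi(o)|\le C\|p-q\|$ and $|\psi(p')-\psi(q')|\le C\|p-q\|\|p'-q'\|r^{2H-2}$. With $\nu=\min(H,1-H)$ and $\tau=(\eps\rho_S/r)^\nu$, it follows that
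\begin{equation}\label{eq:cov}
|\E U|+\|\Cov(U,\mathcal N)\|\le C\tau,\qquad|\Cov(U,U')|\le C\tau\tau' .
\end{equation}

Let $\xi_j=\delta^{-1}(Z_j(x+\eps s_i)-Z_j(x))_{i\le m}$. By \eqref{eq:cov}, the following holds as $\eps,\eps'\to0$, locally uniformly in $x\ne x'$, $S$ and $S'$.
\begin{itemize}
\item[(G)] The mean and covariance of the Gaussian vector $(Z(x),Z(x'),\xi,\xi')$ converge to those of a non-degenerate law. Under this law, $(Z(x),Z(x'))$, the $\xi_j$ and the $\xi'_j$ are independent, with $\xi_j\sim\gamma_S$ and $\xi_j'\sim\gamma_{S'}$.
\end{itemize}
We write $\sum_ew_e\{(U_e^{(\eta)})^2-1\}=A_\eps(x,S)+B_\eps(x,S)$, where
\[
A_\eps=\sum_ew_e\big\{(U_e^{(J(x))})^2-1\big\},\qquad
B_\eps=\sum_ew_e\big\{(U_e^{(\eta)})^2-(U_e^{(J(x))})^2\big\}.
\]
To each term we apply Lemma~\ref{le:L2}, with $\Theta(S)=C\rho_S^2(1+\sum_e|w_e(S)|)$.

\medskip\noindent\textbf{Step 3. The one-trajectory term.}
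Given $\mathcal N$, the pair $(U,U')$ is Gaussian. Denote its means by $b,b'$, its variances by $1-s,1-s'$, and its covariance by $\chi$. Then
\begin{equation}\label{eq:wick}
\E\big[(U^2-1)(U'^2-1)\mid\mathcal N\big]=(b^2-s)(b'^2-s')+4bb'\chi+2\chi^2 .
\end{equation}
By \eqref{eq:cov}, $|b|\le C\tau(1+\|\mathcal N\|)$, $0\le s\le C\tau^2$ and $|\chi|\le C\tau\tau'$. The indices $J(x)$ and $J(x')$ are functions of $\mathcal N$. Therefore
\begin{equation}\label{eq:AA}
|\E[A_\eps A'_{\eps'}]|\le C\tau^2\tau'^2\sum_e|w_e(S)|\sum_e|w_e(S')| .
\end{equation}
For $\eps=\eps'$ we deduce
\begin{equation}\label{eq:AA2}
|\E[A_\eps A'_{\eps}]|\le\Theta(S)\Theta(S')\Big(\frac{\eps}{\eps+r}\Big)^{4\nu}.
\end{equation}
This also holds for $r<2\eps(\rho_S+\rho_{S'})$, by the Cauchy--Schwarz inequality and $4\nu\le2$.

Let $H\le1/2$, and take $F_\eps=\eps^{-H}A_\eps$ and $F_\eps(x,*)=0$. By \eqref{eq:AA2} and \eqref{eq:AA}, Lemma~\ref{le:L2} applies with $q=2H$, $c=0$ and $k=0$. Thus
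\begin{equation}\label{eq:Asmall}
\frac1N\sum_TA_\eps(x_T,S_T)=o_\Pp(\eps^H).
\end{equation}

Let $H>1/2$, and take $F_\eps=\eps^{2H-2}A_\eps$. Let $*$ stand for the two unit edges along the axes, each with weight one. Then $\sigma_0^2\int_\C F_\eps(x,*)\,dx$ is the expression that defines $\mathcal D_Z$. By \eqref{eq:AA2}, condition (a) of the lemma holds with $q=4-4H<2$.

To check (b), put $h_e=d_e^{-H}(s_j-s_i)$ for $e=\{i,j\}$. The contribution of $\psi(x)$ to $\Cov(U,\mathcal N)$ is $O(\eps^H)=o(\eps^{1-H})$. By Taylor's formula, $\eps^{H-1}\E U$ and $\eps^{H-1}\Cov(U,\mathcal N)$ therefore converge to linear functions of $h_e$. Likewise, $(\eps\eps')^{H-1}\Cov(U,U')$ converges to a bilinear function of $(h_e,h_{e'})$. These limits are locally uniform and are continuous in $x\ne x'$. Hence \eqref{eq:wick}, multiplied by $(\eps\eps')^{2H-2}$, is a polynomial in $\mathcal N$ whose coefficients converge to bilinear functions of $(h_eh_e^\top,h_{e'}h_{e'}^\top)$. We multiply by $\ind{J(x)=j,J(x')=j'}$, take expectations and sum. This gives (b), with
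\[
c(S)=\sum_ew_eh_eh_e^\top,\qquad c(*)=\mathrm{Id}.
\]
The kernel $k$ is continuous because the Gaussian density of $(Z(x),Z(x'))$ depends continuously on $x\ne x'$. The matrix $c(S)$ does not depend on the labelling of the vertices, and the triangulation is isotropic. So $\mu(c)$ commutes with rotations, and its trace gives $\mu(c)=\frac12\mu(\sum_ew_ed_e^{2-2H})\,\mathrm{Id}$. By Lemma~\ref{le:L2}, $\mathcal D_Z$ exists and
\begin{equation}\label{eq:Abig}
\frac{\eps^{2H-2}}N\sum_TA_\eps(x_T,S_T)\toP\mu\Big(\sum_ew_ed_e^{2-2H}\Big)\frac{\mathcal D_Z}{2\sigma_0^2}.
\end{equation}

\medskip\noindent\textbf{Step 4. The crossing term.}
Take $F_\eps=\delta^{-1}B_\eps$ and $F_\eps(x,*)=\delta^{-1}\ind{\gap(x)\le\delta}$. Let $\bar U=1+\max_{j,e}|U_e^{(j)}|$. We have $|U_e^{(\eta)}|\le\bar U$, and $B_\eps=0$ unless $\gap(x)\le2\delta\rho_S\bar U$. Hence
\begin{equation}\label{eq:Bdom}
|F_\eps(x,S)|\le\frac{\Theta(S)\,\bar U^4}{\delta\,(1+\gap(x)/\delta)^{2}}
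\le\Theta(S)\,\bar U^4\sum_{j<k}\frac{\delta^{-1}}{(1+|Z_j(x)-Z_k(x)|/\delta)^2},
\end{equation}
and the same holds for $*$ with $\bar U=1$.

For every $r>0$ we have $\E[\bar U^4\bar U'^4\mid\mathcal N]\le C(1+\|\mathcal N\|)^8$. The product of this polynomial with the density of $\mathcal N$ is at most $C$ times the density of $\sqrt2\,\mathcal N$. So we may drop the factor $\bar U^4\bar U'^4$, at the price of multiplying the $W_j$ by $\sqrt2$. The pair $((Z_j-Z_k)(x),(Z_{j'}-Z_{k'})(x'))$ has a covariance determinant at least equal to that of $(W_1(x),W_1(x'))$, hence at least $r^{2H}/C$. Its density is thus at most $Cr^{-H}$, which gives $\E|F_\eps F'_\eps|\le C\Theta(S)\Theta(S')r^{-H}$. Conditioning on $Z(x)$ alone gives in the same way $\E[F_\eps^2]\le C\Theta(S)^2\eps^{-H}$. After enlarging $\Theta$, these two bounds give (a) with $q=H$.

For (b), write $\E[F_\eps F'_{\eps'}]$ as an integral against the Gaussian density in (G). Split the range of $z=Z(x)$ into the regions $\{z_j>z_k>z_i\text{ for all }i\ne j,k\}$. In each region substitute $z_k=z_j-\delta s$, $s>0$, which cancels the factor $\delta^{-1}$. Fix $s$, $\xi$ and $(z_i)_{i\ne k}$, with $z_j>z_i$ for $i\ne j,k$. For small $\delta$, only $Z_j$ and $Z_k$ can attain the maximum on the simplex, and $B_\eps$ equals
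\[
\sum_ew_ed_e^{-2H}\big[\{\Delta_e(\xi_j\vee(\xi_k-s))\}^2-(\Delta_e\xi_j)^2\big].
\]
Do the same at $x'$. By \eqref{eq:Bdom} and (G), the integrand is dominated by $C(1+s)^{-2}(1+s')^{-2}$ times a Gaussian function of the remaining variables. Dominated convergence, applied along convergent sequences of $(x,x',S,S')$, gives (b) with limit $k(x,x')c(S)c(S')$. Here $k(x,x')$ is the sum, over $j\ne k$ and $j'\ne k'$, of the integrals of the density of $(Z(x),Z(x'))$ over
\[
\{z_j=z_k>z_i,\ i\ne j,k\}\times\{z'_{j'}=z'_{k'}>z'_i,\ i\ne j',k'\},
\]
in the coordinates $(z_i)_{i\ne k}$ and $(z_i')_{i\ne k'}$. Moreover $c(*)=1$ and
\[
c(S)=\sum_ew_ed_e^{-2H}\int_0^\infty\E\big[\{\Delta_e(G\vee(G'-s))\}^2-(\Delta_eG)^2\big]\,ds,
\]
where $G,G'$ are independent with law $\gamma_S$.

To compute $c(S)$, put $Y=G'-G$, which is independent of $G+G'$. We have $2\{G\vee(G'-s)\}=G+G'-s+|Y-s|$. For $e=\{i,j\}$, the expectation above is therefore
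\[
\tfrac14\E\big[(\Delta_e|Y-s|)^2-(\Delta_eY)^2\big]
=-\E\big[|Y_i-s|\,|Y_j-s|\,\ind{s\text{ lies between }Y_i\text{ and }Y_j}\big].
\]
This is even in $s$, and its integral over $\R$ is $-\E|\Delta_eY|^3/6=-2c_0d_e^{3H}$. Thus $c(S)=-c_0\sum_ew_ed_e^H$. By Lemma~\ref{le:L2}, $L_Z$ exists and
\begin{equation}\label{eq:Blim}
\frac{\eps^{-H}}N\sum_TB_\eps(x_T,S_T)\toP-2c_0\sigma_0\,\mu\Big(\sum_ew_ed_e^{H}\Big)L_Z .
\end{equation}
Proposition~\ref{pr:exist} is proved. Since $H<2-2H$ exactly when $\alpha_0<4/3$, Theorem~\ref{th:inc} follows from \eqref{eq:Asmall}, \eqref{eq:Abig} and \eqref{eq:Blim}.

\medskip\noindent\textbf{Step 5. Proof of Proposition \ref{pr:lln}.}
Let first $\phi$ be continuous with compact support, and keep the reduction of Step~1. Put $\bar\phi(y_1,S)=\int\phi(y_1,v,S)\gamma_S(dv)$ and $F_\eps=\phi(X(x),v,S)-\bar\phi(X(x),S)$. With probability tending to one, $v=\xi_{J(x)}$ and $v'=\xi'_{J(x')}$. By (G), $(X(x),X(x'),v,v')$ then converges in total variation, locally uniformly, to a vector in which $v\sim\gamma_S$ and $v'\sim\gamma_{S'}$ are independent of each other and of the rest. So Lemma~\ref{le:L2} applies with $q=0$, $c=0$, $k=0$ and $F_\eps(x,*)=0$, and gives $\M_N(\phi-\bar\phi)\toP0$. Given the field, \eqref{eq:erg} and uniform continuity give $\M_N(\bar\phi)\toP\M(\phi)$.

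In the general case, let $\chi_A=\min\{1,(A+1-\Psi)_+\}$. By the first case, $\M_N(\phi_N\chi_A)\toP\M(\phi\chi_A)$ and $\M_N(|\phi_N|\Psi\chi_A)\toP\M(|\phi|\Psi\chi_A)$. The variables $\M(|\phi|\Psi\chi_A)$ are thus tight as $A\to\infty$, so $\M(|\phi|\Psi)<\infty$ almost surely. The truncation errors are at most $\M_N(|\phi_N|\Psi)/A$ and $\M(|\phi|\Psi)/A$. Letting $A\to\infty$ ends the proof. \qed

\subsection{Proof of Proposition \ref{pr:score}}

Let $\partial$ be $\partial_t$ or $\partial_\beta$ at $\vartheta=0$, and let accordingly $g=1$ or $g=\log d$.

\medskip\noindent\textbf{Step 1. The Gaussian part.}
Since $vv^\top=\Sigma\big(((\Delta_ev)^2)_e\big)$,
\begin{equation}\label{eq:gscore}
\partial\mathcal G=\tfrac12\tr\big\{\Sigma_0^{-1}\Sigma(d^{\alpha_0}g)\Sigma_0^{-1}(vv^\top-\Sigma_0)\big\}
=\sum_ew_e\big\{(U_e^{(\eta)})^2-1\big\},
\end{equation}
where $w_e=I_S(g,\mathbf 1_e)$ and $\mathbf 1_e$ is the indicator array of $e$. By Lemma~\ref{le:shape}, $|w_e|\le Cl_S(\rho_S/\min_ed_e)^H$. By \eqref{eq:mom}, this lies in $L^p(\mu)$ for $p<2/H$, so $(w_e)$ is a weight. Theorem~\ref{th:inc} gives
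\begin{equation}\label{eq:Glim}
\eps^{-\kappa}\M_N(\partial\mathcal G)\toP\langle g,d^\kappa\rangle\Lambda_0 .
\end{equation}

\medskip\noindent\textbf{Step 2. The correction.}
View $\phi_N=\delta^{-1}\partial\mathcal E$ as a function of $(y_1,v,S)$. Use \eqref{eq:lambda} with a base vertex in $B$, and rescale the variables of integration by $\delta$. This gives
\[
\lambda_B=e^{-y_1}\delta^{1-|B|}\,\widetilde\lambda_B(\delta,\vartheta,v,S),
\]
where $\widetilde\lambda_B$ is a factor $e^{-\delta v_i}$ times a partial integral of a non-degenerate Gaussian density. Up to and including $\delta=0$, it is positive, and it is continuous together with its $\vartheta$-derivatives. The term of $\Xi$ indexed by $\mathcal P$ is then $(\delta e^{-y_1})^{|\mathcal P|-1}$ times a function with the same properties. With \eqref{eq:dV} for $\mathcal E_2$, we obtain
\[
\phi_N\longrightarrow\omega_0(v,S)+e^{-y_1}\omega_1(v,S)\quad\text{locally uniformly},
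\]
for continuous functions $\omega_0$ and $\omega_1$. The function $\omega_0$ comes from $\mathcal E_1$ and is linear in $v$, so it has mean zero under $\gamma_S$.

At $\vartheta=0$ we have $\max_e\Gamma_e^{1/2}\le\delta\rho_S$. Lemma~\ref{le:dens}(iii)--(iv) thus gives, for each deterministic simplex,
\begin{equation}\label{eq:UI}
\E[|\phi_N|\Psi]\le Cl_S^2\rho_S .
\end{equation}
This bound is $\mu$-integrable. With $\bar\omega(S)=\int\omega_1(v,S)\gamma_S(dv)$, Proposition~\ref{pr:lln} yields
\begin{equation}\label{eq:Elim}
\delta^{-1}\M_N(\partial\mathcal E)\toP\mu(\bar\omega)\int_\C\frac{dx}{\eta(x)} .
\end{equation}

\medskip\noindent\textbf{Step 3. The value of $\bar\omega$.}
Fix $x$ and $S$. By Step~5 of Section~\ref{sec:A1}, $v$ is asymptotically independent of $X(x)$, with law $\gamma_S$. From \eqref{eq:UI} and $\E[1/\eta(x)]=1$, we get $\E[\phi_N]\to\bar\omega(S)$. Lemmas~\ref{le:shape} and~\ref{le:dens} allow us to differentiate $\int f_T=1$ under the integral sign, so $\E[\phi_N]=-\delta^{-1}\E[\partial\mathcal G]$.

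Let $a=\delta d_e^H$, and let $\varphi$ and $\Phi=1-\bar\Phi$ be the standard Gaussian density and distribution function. The bivariate distribution function shows that $U_e^{(\eta)}$ is symmetric, with
\[
\Pp\{U_e^{(\eta)}>s\}=\frac{e^{-as}\Phi(a/2-s)}{\Phi(a/2+s)+e^{-as}\Phi(a/2-s)};
\]
see \cite[Proposition~1]{CR}. For $s\ge0$ and $a\le1$, the derivative in $a$ is bounded by $C(1+s)e^{-(s-1/2)^2/2}$. At $a=0$ it equals $\varphi(\Phi-\frac12)-s\Phi\bar\Phi$. Integrations by parts give
\[
\int_0^\infty s\varphi\,(\Phi-\tfrac12)\,ds=\int_0^\infty\varphi^2\,ds=\frac1{4\sqrt\pi},\qquad
\int_0^\infty s^2\Phi\bar\Phi\,ds=\frac23\int_0^\infty(s^2+2)\varphi^2\,ds=\frac5{12\sqrt\pi}.
\]
Hence $\E[(U_e^{(\eta)})^2]=4\int_0^\infty s\,\Pp\{U_e^{(\eta)}>s\}\,ds=1-c_0a+o(a)$. By \eqref{eq:gscore}, $\bar\omega(S)=c_0I_S(g,d^H)$. The proposition follows from \eqref{eq:Glim} and \eqref{eq:Elim}. \qed

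\subsection{Proof of Theorem \ref{th:main}}

Let $\widehat\vartheta=(\widehat t,\widehat\beta)$ be the image under \eqref{eq:param} of any of the three estimators, completed by the known parameter if there is one. In all cases $K_N(\widehat\vartheta)\ge K_N(0)$. For $t_0>0$, let
\[
\mathcal V=\{\vartheta:|t|\le t_0,\ \alpha_0+\beta\in[\alpha_-,\alpha_+]\}.
\]
Recall that $\rho_S\le2\log N$. So $a=\max_e\Gamma_e^{1/2}$ tends to zero uniformly, both on $\mathcal V$ and on $\mathrm S_\sigma\times\mathrm S_\alpha$, and Lemma~\ref{le:dens} applies on these sets. We write $u_\vartheta$ for the quantity $u$ of that lemma.

\medskip\noindent\textbf{Step 1. Uniform convergence on $\mathcal V$.}
Let $\bar\beta=\alpha_+-\alpha_-<2$. By Lemmas~\ref{le:shape} and~\ref{le:dens}(ii), on $\mathcal V$,
\[
|\mathcal G|+\|\nabla\mathcal G\|+|\mathcal E|\le Cl_S(1+z)u_\vartheta^2
\le Cl_S(1+z)u_0^2\max_e(d_e^{\bar\beta}+d_e^{-\bar\beta}).
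\]
Multiply the right side by $\Psi$ and apply $\M_N$. The result has bounded expectation, by Lemma~\ref{le:dens}(iv) and \eqref{eq:mom}. Moreover $\sup_{\mathcal V}|\mathcal E|\to0$ locally uniformly in $(y_1,v,S)$. Proposition~\ref{pr:lln} now gives $\M_N(\sup_{\mathcal V}|\mathcal E|)\toP0$, and the convergence of $\M_N(\mathcal G(\vartheta))$ for each $\vartheta$. The gradient of the latter function is $O_\Pp(1)$ uniformly on $\mathcal V$. Hence $\sup_{\mathcal V}|K_N-K|\toP0$, where
\[
K(\vartheta)=-\tfrac12\,\mu\big(\log\det\Sigma_\vartheta+\tr(\Sigma_\vartheta^{-1}\Sigma_0)\big).
\]
This continuous function is maximal exactly when $\Sigma_\vartheta=\Sigma_0$ $\mu$-almost everywhere. That means $t+\beta\log d_e=0$ almost everywhere, that is, $\vartheta=0$.

\medskip\noindent\textbf{Step 2. Consistency.}
By \eqref{eq:split} and Lemmas~\ref{le:shape}(i) and~\ref{le:dens}(i), on the whole parameter set,
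\[
\mathcal G+\mathcal E\le y_1+e^{-y_1}+Cl_S-\tfrac{m-1}2\,t-C^{-1}e^{-t}e^{-2l_S}(U^{(\eta)}_{\{1,2\}})^2 .
\]
By Proposition~\ref{pr:lln}, $K_N(\vartheta)\le O_\Pp(1)-p_Nt-p_N'e^{-t}$ uniformly in $\vartheta$, where $p_N$ and $p_N'$ converge in probability to positive constants. Since $K_N(0)=O_\Pp(1)$, it follows that $\widehat t=O_\Pp(1)$. Step~1, with $t_0$ arbitrarily large, then gives $\widehat\vartheta\toP0$.

\medskip\noindent\textbf{Step 3. The Hessian.}
On a small neighbourhood of $0$ we have $u_\vartheta^4\le Cu_0^4\max_e(d_e+d_e^{-1})$. As in Step~1, Lemma~\ref{le:dens} and Proposition~\ref{pr:lln} show that $\M_N(\sup\|\nabla^2\mathcal E\|)\toP0$, the supremum being over this neighbourhood. By Lemma~\ref{le:shape}, the derivatives of $\mathcal G$ of orders two and three are bounded by $Cl_S^3u_\vartheta^2$. So the third derivatives of $\M_N(\mathcal G)$ are uniformly $O_\Pp(1)$, and
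\[
\M_N(\nabla^2\mathcal G(0))\toP-\mathcal I,\qquad
\mathcal I=\begin{pmatrix}\langle1,1\rangle&\langle1,\log d\rangle\\ \langle1,\log d\rangle&\langle\log d,\log d\rangle\end{pmatrix}.
\]
The matrix $\mathcal I$ is positive definite, because $I_S$ is an inner product and the edge lengths are not constant. Consequently $\nabla^2K_N\toP-\mathcal I$ uniformly on the segment $[0,\widehat\vartheta\,]$.

\medskip\noindent\textbf{Step 4. The limits.}
Taylor's formula, the inequality $K_N(\widehat\vartheta)\ge K_N(0)$ and Proposition~\ref{pr:score} give $\widehat\vartheta=O_\Pp(N^{-\kappa/2})$. By \eqref{eq:param}, the estimators of $\sigma_0$ and $\alpha_0$ are consistent. With probability tending to one they are interior points, and the first-order conditions hold.

For the joint estimator, $\nabla K_N(\widehat\vartheta)=0$. Therefore
\[
N^{\kappa/2}\,\widehat\vartheta\toP\mathcal I^{-1}\big(\langle1,d^\kappa\rangle,\langle\log d,d^\kappa\rangle\big)^\top\Lambda .
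\]
The second coordinate of the limit is $\mathsf b_m\Lambda$. The limit for $\widehat\sigma^2_{m,N}$ follows from $\log(\widehat\sigma_{m,N}^2/\sigma_0^2)=\widehat t+\frac12\widehat\beta\log N$.

If $\alpha_0$ is known, $\vartheta$ moves on the line spanned by $(1,0)$. If $\sigma_0$ is known, it moves on the line spanned by $(1,1/\log\eps)$, and this vector tends to $(1,0)$. In both cases, the first-order condition along the line gives $N^{\kappa/2}\,\widehat t\toP\mathsf a_m\Lambda$. It remains to note that $\widehat t=\log(\widetilde\sigma_{m,N}^2/\sigma_0^2)$ in the first case, and $\widehat t=-\frac12(\widetilde\alpha_{m,N}-\alpha_0)\log N$ in the second. \qed

\subsection{Proof of Proposition \ref{pr:nondeg}}

\noindent\textbf{Step 1. Positivity of the constants.}
Since $\alpha_0+\kappa\le2$, the function $\|x\|^{\alpha_0+\kappa}$ is a variogram. So $\Sigma(d^{\alpha_0+\kappa})$ is positive semi-definite and non-zero, and $\mathsf a_m>0$.

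Let $g=\kappa\log(d/d_*)$. As $\langle g,1\rangle=0$, the sign of $\mathsf b_m$ is that of $\langle g,e^g-1\rangle$, which is positive for $m=2$. Let $m=3$, and fix $S$. Consider the planar triangle whose vertices are $0$ and the two columns of $\Sigma_0^{1/2}$. Its sides have lengths $d_e^H$. Number them so that $d_1\le d_2\le d_3$. Let $\theta_1\le\theta_2\le\theta_3$ be the opposite angles, and let $n_k$ be a unit vector along side $k$. The matrix $M_g=\Sigma_0^{-1/2}\Sigma(d^{\alpha_0}g)\Sigma_0^{-1/2}$ is the symmetric matrix with $n_k^\top M_gn_k=g_k$, and $2I_S(g,g')=\tr(M_gM_{g'})$.

Choose an orthonormal frame in which $n_2,n_3,n_1$ have polar angles $0,\theta_1,\theta_1+\theta_2$. Put $P=\cot\theta_1$ and $Q=\cot(\theta_1+\theta_2)<P$. Solving the three linear equations gives, with $x=g_2-g_1$ and $y=g_3-g_2$,
\begin{equation}\label{eq:Mg}
\begin{gathered}
M_g=\begin{pmatrix}g_2&w\\ w&g_2-z\end{pmatrix},\qquad
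w=\frac{(1+Q^2)x+(1+P^2)y}{2(P-Q)},\\
z=k_1x+k_2y,\qquad k_1=\frac{P(1+Q^2)}{P-Q},\qquad k_2=\frac{Q(1+P^2)}{P-Q}.
\end{gathered}
\end{equation}
Put $s=g_2$ and $g'=e^{-s}(e^g-1)$. We show that $I_S(g,g')\ge0$.

\emph{Case $\theta_3\ge\pi/2$.} Here $Q\ge0$, $k_1\ge1$ and $k_2\ge0$. For $g'$, the quantities in \eqref{eq:Mg} are $q:=g_2'=1-e^{-s}$, $w'\ge0$ and $z'=k_1(1-e^{-x})+k_2(e^y-1)$. Since $w\ge0$,
\[
2I_S(g,g')\ge sq-(s-z)(z'-q),\qquad sq\ge0 .
\]
We have three bounds on $z'$. Concavity gives $z'\ge1-e^{-k_1x}+k_2y\ge1-e^{-z}$. Since $d_3\le2d_2$, we have $y\le\log2$, so $z'\le2z$. Finally, $M_{g'}+e^{-s}\mathrm{Id}$ is a positive multiple of $M_{d^\kappa}$, which is positive semi-definite, so $z'\le1$. It follows that:
\begin{itemize}
\item if $s\le z$, then $q\le z'$ and $(s-z)(z'-q)\le0$;
\item if $s>z$ and $q\ge1/2$, then $(s-z)(z'-q)\le s(1-q)\le sq$;
\item if $s>z$ and $q<1/2$, then $q\ge se^{-s}\ge s/2$, and $(s-z)(z'-q)\le2z(s-z)\le s^2/2\le sq$.
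\end{itemize}

\emph{Case $\theta_3<\pi/2$.} Let $p_k=I_S(\mathbf 1_k,1)$. Formula \eqref{eq:Mg} gives $p_3=-k_2/2>0$. This formula does not use the ordering of the sides, so $p_1,p_2>0$ as well. The Gram matrix $\mathsf G$ of the matrices $n_kn_k^\top$ has unit diagonal, and $\mathsf G_{ij}=c_k:=\cos^2\theta_k$ for $\{i,j,k\}=\{1,2,3\}$. We have $2I_S(g,g')=g^\top\mathsf G^{-1}g'$ and $(\mathsf G^{-1})_{ij}=(c_ic_j-c_k)/\det\mathsf G$. Hence
\[
I_S(g,g')=\sum_kp_kg_kg_k'+\frac1{2\det\mathsf G}\sum_{i<j}(c_k-c_ic_j)\,t_{ij},\qquad t_{ij}=(g_i-g_j)(g_i'-g_j').
\]
Here $c_1\ge c_2\ge c_3$, $t_{23}\ge0$ and $t_{13}\ge t_{12}\ge0$. The coefficients of $t_{23}$ and $t_{13}$ are non-negative. Those of $t_{13}$ and $t_{12}$ add up to $(c_2+c_3)(1-c_1)\ge0$. So $I_S(g,g')\ge\sum_kp_kg_kg'_k$, which is positive unless $g=0$.

The second case contains all nearly equilateral shapes, so it has positive $\mu$-measure. Thus $\mathsf b_3>0$.

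\medskip\noindent\textbf{Step 2. Absolute continuity.}
Since $\Pp(\Omega_n)\to1$, it is enough to treat the model with $n$ functions of Section~\ref{sec:A1}. The Gamma variable $1/\zeta_n$ is independent of $(\zeta_j/\zeta_n,W_j)_{j\le n}$. The latter family determines $L_Z$, $\mathcal D_Z$ and the positive number $\zeta_n\int_\C\eta(x)^{-1}dx$. For $\alpha_0\le4/3$, $\Lambda$ is thus conditionally a non-constant affine function of $1/\zeta_n$, and it has a density.

Let $\alpha_0>1$, and condition on $(\zeta_j)$. Put $\overline W=n^{-1}\sum_{j\le n}W_j(-o)$ and
\[
h(x)=\Cov(W_1(x),W_1(-o))/\Var(W_1(-o)).
\]
The function $h$ is smooth on $\C^+$ and is not constant on $\C$. The fields $W_j-\overline Wh$ are jointly independent of $\overline W$, and they determine $J$. So the expression defining $\mathcal D_Z$ is a quadratic polynomial in $\overline W$, with coefficients independent of $\overline W$. It converges in $L^2$ by Lemma~\ref{le:L2}, hence so do its coefficients. Thus
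\begin{equation}\label{eq:quad}
\mathcal D_Z=\overline W^2\int_\C\|\nabla h\|^2dx+R_1\overline W+R_0,
\end{equation}
with $(R_0,R_1)$ independent of $\overline W$. This variable has a density.

\medskip\noindent\textbf{Step 3. Non-Gaussianity for $\alpha_0\ge4/3$.}
On the event $\inf_{\C^+}Z_1>\sup_{j\ge2}\sup_{\C^+}Z_j$, we have $L_Z=0$, and $\mathcal D_Z$ is given by \eqref{eq:quad} with $n=1$. In that case $R_0$ and $R_1$ depend only on $W_1-\overline Wh$. Choose $A$ such that, with probability at least $1/2$, none of the variables
\[
|R_0|,\quad|R_1|,\quad\sup_{\C^+}|W_1-\overline Wh|,\quad\sup_{j\ge2}\sup_{\C^+}Z_j,\quad1/\zeta_2
\]
exceeds $A$. This event is independent of the pair formed by $\overline W$ and the uniform variable $\zeta_2/\zeta_1$. For large $s$, require in addition that $\overline W\in[s,s+1]$ and $\zeta_2/\zeta_1\le e^{-s^2}$. Then $Z_1$ dominates as above, and $\Lambda\ge s^2/C$. Hence $\Pp\{\Lambda\ge s^2/C\}\ge e^{-Cs^2}$, which no Gaussian variable satisfies.

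\medskip\noindent\textbf{Step 4. Non-Gaussianity for $\alpha_0<4/3$.}
For $s\ge2$, let $\mathcal A_s=\{\sup_\C X\le-\log s\}$. Then $\Pp(\mathcal A_s)=e^{-Cs}$. Given $\mathcal A_s$, the $Z_j$ form a Poisson process whose intensity is restricted to the functions that stay below $-\log s$ on $\C$. By translation invariance, the values $Z_j(x)$ then have intensity $e^{-y}\,\Pi_x(-y-\log s)\,dy$, where
\[
\Pi_x(r)=\Pp\Big\{\sup_{x'\in\C}\big(W(x')-W(x)-\tfrac12\sigma_0^2\|x'-x\|^{\alpha_0}\big)\le r\Big\}.
\]
For $r\le1$, it follows that
\[
\Pp\{\gap(x)\le r\mid X(x),\mathcal A_s\}\le re^re^{-X(x)}\,\Pi_x(1-X(x)-\log s).
\]
Fatou's lemma, applied to the definition of $L_Z$, gives
\[
\E[\Lambda\mid\mathcal A_s]\ge c_0\sigma_0\int_\C\E\big[e^{-X(x)}\{1-\Pi_x(1-X(x)-\log s)\}\mid\mathcal A_s\big]\,dx .
\]
Choose $r_0>0$ with $\Pi_x(r_0)\ge1/2$ for all $x\in\C$. Given $\mathcal A_s$, we have $e^{-X(x)}\ge s$, and $-X(x)-\log s\le r_0+1$ with probability at least $1-e^{-s/2}$. Moreover $1-\Pi_x(r_0+2)\ge1/C$, as one sees from a single point $x'$ at distance $1/4$ from $x$. Thus $\E[\Lambda\mid\mathcal A_s]\ge s/C$. For a Gaussian variable, the conditional mean on an event of probability $e^{-Cs}$ is $O(\sqrt s)$. \qed

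\section{Technical lemmas}\label{sec:lemmas}

\subsection{Sums over Delaunay simplices}

Adjoin an isolated point $*$ to $\Sh$. Let $F_\eps(x,S)$, for $x\in\overline\C$ and $S\in\Sh\cup\{*\}$, be jointly measurable square-integrable variables, independent of $P_N$.

\begin{lemma}\label{le:L2}
Let $0\le q<2$. Let $\Theta\ge1$ be a function on $\Sh\cup\{*\}$ that lies in $L^p(\mu)$ for some $p>2$. Let $c$ be a continuous $\mu$-integrable function on $\Sh\cup\{*\}$, with values in a finite-dimensional space, such that $\mu(c)=\bar c\,c(*)$ for a real number $\bar c$. Let $k_{x,x'}$ be bilinear forms, continuous in $x\ne x'$. Assume that:
\begin{enumerate}[(a)]
\item $|\E[F_\eps(x,S)F_\eps(x',S')]|\le\Theta(S)\Theta(S')(\eps+\|x-x'\|)^{-q}$;
\item $\E[F_\eps(x,S)F_{\eps'}(x',S')]\to k_{x,x'}(c(S),c(S'))$ as $\eps,\eps'\to0$, locally uniformly in $x\ne x'$, $S$ and $S'$.
\end{enumerate}
Then $\int_\C F_\eps(x,*)\,dx$ converges in $L^2$ to a limit $F$, and $N^{-1}\sum_{T\in\mathcal T_N}F_\eps(x_T,S_T)\toP\bar cF$.
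\end{lemma}

\begin{proof}
The Poisson process is ergodic. By scaling and the mean ergodic theorem, for every rectangle $Q\subset\C$ and every $\phi\in L^1(\mu)$,
\begin{equation}\label{eq:erg}
\frac1N\sum_{T:\,x_T\in Q}\phi(S_T)\toP|Q|\,\mu(\phi).
\end{equation}

Next, let $Y=\sum\Theta(S_T)$, the sum being over the simplices with first vertex in a given square of side $\eps$. We claim that $\E[Y^2]\le C$. By scaling, take $\eps=1$. Suppose that a Delaunay triangle with a vertex in the square has circumradius larger than $r\ge1$. Then an empty disk of radius $r$ touches the square. So one of a bounded number of squares of the grid of mesh $r/2$ is empty, which has probability at most $Ce^{-r^2/4}$. Otherwise, the number $n_0$ of terms of $Y$ is at most the cube of the number of Poisson points within distance $2r$ of the square. Hence $n_0$ has moments of all orders. The claim follows from $Y\le n_0(\sum\Theta(S_T)^p)^{1/p}$ and H\"older's inequality.

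Partition $\C$ into squares $Q$ of side $r\ge\eps$, and put
\[
F^\circ_\eps(Q)=\frac1N\sum_{T:\,x_T\in Q}F_\eps(x_T,S_T),\qquad F^*_\eps(Q)=\int_QF_\eps(x,*)\,dx .
\]
Cover $Q$ by squares $Q_1,Q_2,\dots$ of the grid of mesh $\eps$. By (a) and the claim, both variables have second moment at most
\[
C\eps^4\sum_{i,j}\big(\eps+\operatorname{dist}(Q_i,Q_j)\big)^{-q}\le Cr^{4-q}.
\]
Let $\Delta(Q)$ be either $F_\eps^*(Q)-F_{\eps'}^*(Q)$ or $F_\eps^\circ(Q)-\bar cF_\eps^*(Q)$, and expand $\E[(\sum_Q\Delta(Q))^2\mid P_N]$. By the Cauchy--Schwarz inequality, the pairs of squares whose closures meet contribute at most $Cr^{2-q}$ in $L^1$.

For any other pair $(Q,Q')$, we use (b) on a compact set of shapes. The remaining shapes contribute arbitrarily little in $L^1$, by (a) and the integrability of $\Theta$ and $c$. Approximating $k$ by step functions and using \eqref{eq:erg}, we find
\[
\E[F^\circ_\eps(Q)F_\eps^\circ(Q')\mid P_N]\toP\int_Q\int_{Q'}k_{x,x'}(\mu(c),\mu(c))\,dx'\,dx .
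\]
The same holds when one or both of the $F^\circ$ are replaced by $F^*$, with $c(*)$ in place of $\mu(c)$. Since $\mu(c)=\bar c\,c(*)$, we get $\E[\Delta(Q)\Delta(Q')\mid P_N]\toP0$. Letting $r\to0$ proves both assertions.
\end{proof}

\subsection{Bounds on the covariance matrices}

\begin{lemma}\label{le:shape}
Let $\Sigma=\Sigma(d^\alpha)$. Uniformly in $S\in\Sh$ and $\alpha\in[\alpha_-,\alpha_+]$:
\begin{enumerate}[(i)]
\item $C^{-1}v^\top\Sigma^{-1}v\le\max_ed_e^{-\alpha}(\Delta_ev)^2\le Cv^\top\Sigma^{-1}v$, and $|\log\det\Sigma|\le Cl_S$;
\item $\|\Sigma^{-1/2}\Sigma(d^\alpha\log^kd)\Sigma^{-1/2}\|\le Cl_S^k$ for $0\le k\le3$;
\item $\|\Sigma^{-1/2}\Sigma(d^\alpha\mathbf 1_e)\Sigma^{-1/2}\|\le C(\max_ed_e/\min_ed_e)^{\alpha/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Only $m=3$ needs a proof. Changing the base vertex is a linear change of variables with determinant $\pm1$, and it preserves all these quantities. So we may assume that $d_{12}\le d_{13}\le d_{23}$. Put $s=d_{12}/d_{13}$. The correlation $R$ associated with $\Sigma$ satisfies
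\[
\frac{1+s^\alpha-(1+s)^\alpha}{2s^{\alpha/2}}\le R\le\frac12 .
\]
The lower bound extends continuously by $0$ at $s=0$. It exceeds $-1$ because $(1+s)^{\alpha/2}<1+s^{\alpha/2}$. By compactness, $\Sigma$ is comparable to its diagonal. This gives (i), since the normalized increment on $\{2,3\}$ is bounded by the sum of the other two.

For (ii) and (iii), it remains to bound the off-diagonal entry divided by $(d_{12}d_{13})^{\alpha/2}$. For (iii), use $d_{23}\le2d_{13}$. For (ii), the mean value theorem gives
\[
|d_{23}^\alpha\log^kd_{23}-d_{13}^\alpha\log^kd_{13}|\le Cl_S^kd_{12}d_{13}^{\alpha-1}\le Cl_S^k(d_{12}d_{13})^{\alpha/2}.\qedhere
\]
\end{proof}

\subsection{Uniform bounds for the densities and their derivatives}

Write $\partial^k$ for any partial derivative of order $k$ in $\vartheta$, at fixed $y$. Put
\[
a=\max_e\Gamma_e^{1/2},\qquad u=u(y)=1+\max_e\Gamma_e^{-1/2}|\Delta_ey|,\qquad z=e^{-\min_iy_i}.
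\]

\begin{lemma}\label{le:dens}
Assume that $a\le1$ and $\alpha\in[\alpha_-,\alpha_+]$. Then:
\begin{enumerate}[(i)]
\item $f_T\le\bar f$ and $f_T\,\Xi/(1+\Xi)\le a\bar f$, where $\bar f=C\det\Sigma(\Gamma)^{-1/2}ze^{-z/2}e^{-u^2/C}$;
\item $|\mathcal E_1|+|\mathcal E_2|\le Ca(1+z)u$ and $\Xi\le a(1+z)^2e^{Cu^2}$;
\item $|\partial^k\mathcal E|\le Cl_S^ku^{2k}\{a(1+z)+\Xi/(1+\Xi)\}$ for $k=1,2$;
\item if $y$ has density $f_T$, then for every $p\ge1$,
\[
\E\big[(u+z+|y_1|)^p\big]\le C_p,\qquad\E\Big[(u+z+|y_1|)^p\frac{\Xi}{1+\Xi}\Big]\le C_p\,a .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Sigma=\Sigma(\Gamma)$. Let $b_1=0$, and let $b_2,\dots,b_m$ be the standard basis of $\R^{m-1}$. Then $\partial^k\Gamma_{1i}-\partial^k\Gamma_{1j}=(b_i-b_j)^\top(\partial^k\Sigma)(b_i+b_j)$. By Lemma~\ref{le:shape}(ii), this is at most $Cl_S^ka\Gamma_{ij}^{1/2}$ in absolute value. Lemma~\ref{le:shape}(i) gives $\|\Sigma^{-1/2}\partial^k\bar\Gamma\|\le Cal_S^k$ for $k=0,1,2$. Consequently,
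\begin{equation}\label{eq:dlam}
|\partial^k\mathcal E_1|\le Cal_S^ku\quad(k=0,1,2),\qquad|\partial^k\log\lambda|\le Cl_S^ku^2\quad(k=1,2).
\end{equation}
Let $\mathsf g(y)=\Sigma^{-1/2}(y_i-y_1+\Gamma_{1i}/2)_{i\ge2}$. The same bounds show that $1+\|\mathsf g(y)\|$ is comparable to $u(y)$. All this holds for any choice of base vertex.

\smallskip\noindent\textit{Proof of (i).}
For a block $B$, take the base vertex in $B$. Use $\varphi_\Sigma\le Ce^{-\|\mathsf g\|^2/4}\varphi_{2\Sigma}$, and bound the marginal of $\varphi_{2\Sigma}$ by its maximum. This gives
\begin{equation}\label{eq:lamB}
\lambda_B(y)\le Cz\,(\det\Sigma_B)^{-1/2}\exp\{-\inf u(y')^2/C\}.
\end{equation}
The infimum is over $y'_B=y_B$, $y'_{B^c}\le y_{B^c}$. The matrix $\Sigma_B$ is the covariance matrix of the increments within $B$, with determinant one for a singleton.

Let $\{i,j\}$ be an edge attaining the maximum in $u(y)$, with $y_i\ge y_j$. For the block containing $i$ we have $y_i'-y_j'\ge y_i-y_j$, so the infimum is at least $u(y)^2$. For $m=3$, $\det\Sigma\le\Gamma_e\Gamma_{e'}$ for any two distinct edges. Hence, for every partition,
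\begin{equation}\label{eq:part}
\prod_{B\in\mathcal P}\lambda_B\le Cz^{|\mathcal P|}a^{|\mathcal P|-1}(\det\Sigma)^{-1/2}e^{-u^2/C}.
\end{equation}
Since $V\ge z$, (i) follows.

\smallskip\noindent\textit{Proof of (ii).}
Taking the base vertex where $y$ is smallest gives $\lambda\ge z(\det\Sigma)^{-1/2}e^{-Cu^2}$. With \eqref{eq:part}, this bounds $\Xi$. Next, $V=\E[\max_iY_ie^{-y_i}]$, where $Y_1=1$ and $Y_i$ is lognormal with mean one and log-variance $\Gamma_{1i}$. So $|\mathcal E_2|\le z\sum_i(\E|Y_i-1|+|y_i-y_1|)\le Cazu$. The bound on $\mathcal E_1$ is in \eqref{eq:dlam}.

\smallskip\noindent\textit{Proof of (iii).}
Let $B$ be a proper block. Let $\E^*$ refer to the probability density proportional to $\lambda(y')$ on $\{y'_B=y_B,\ y'_{B^c}\le y_{B^c}\}$. Then
\[
\nabla\log\lambda_B=\E^*[\nabla\log\lambda],\qquad
\nabla^2\log\lambda_B=\E^*[\nabla^2\log\lambda]+\Cov^*(\nabla\log\lambda).
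\]
Take the base vertex in $B$. Then $\mathsf g(y')$ has density proportional to $e^{-\|\cdot\|^2/2}$ on a cone of dimension $p=m-|B|$ with apex $\mathsf g(y)$. Given its direction from the apex, its distance to the apex has density proportional to $r^{p-1}e^{-r^2/2+br}$ on $(0,\infty)$, with $|b|\le\|\mathsf g(y)\|$. By integration by parts, the moments of this law satisfy $M_4=bM_3+(p+2)M_2$. Since $M_j\le M_4^{j/4}$, we get $M_4\le C(1+|b|)^4$. Thus $\E^*[u(y')^4]\le Cu(y)^4$, and \eqref{eq:dlam} yields
\[
|\partial^k\log\lambda_B|\le Cl_S^ku^{2k},\qquad k=1,2,
\]
for every block. It follows that $|\partial^k\Xi|\le Cl_S^ku^{2k}\,\Xi$, which gives the bound for $\mathcal E_3$.

For $\mathcal E_2$ we use the identity
\begin{equation}\label{eq:dV}
\partial V=\frac12\sum_e\lambda_e\,\partial\Gamma_e .
\end{equation}
For $m=2$, it follows by differentiating $V=e^{-y_1}\Phi(\frac a2+\frac{y_2-y_1}a)+e^{-y_2}\Phi(\frac a2-\frac{y_2-y_1}a)$. For $m=3$, with $\Phi_\Sigma$ the distribution function of $\varphi_\Sigma$,
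\[
V=e^{-y_1}+\int_{-\infty}^{y_1}e^{-s}\big\{1-\Phi_\Sigma\big((y_i-s+\Gamma_{1i}/2)_{i=2,3}\big)\big\}\,ds .
\]
Here $\Gamma_{23}$ enters only through $\Sigma_{23}$, with derivative $-1/2$. Plackett's identity $\partial\Phi_\Sigma/\partial\Sigma_{23}=\varphi_\Sigma$ \cite{Plackett} gives $\partial V/\partial\Gamma_{23}=\lambda_{\{2,3\}}/2$. The other edges follow by symmetry. By \eqref{eq:lamB}, $\lambda_e\Gamma_e\le Caz$. Hence $|\partial\mathcal E_2|\le Cazl_S$ and $|\partial^2\mathcal E_2|\le Cazl_S^2u^2$. Together with \eqref{eq:dlam}, this proves (iii).

\smallskip\noindent\textit{Proof of (iv).}
We have $|y_1|\le|\log z|+u$. The map $y\mapsto(\min_iy_i,(y_i-y_1)_{i\ge2})$ preserves Lebesgue measure. In these variables, Lemma~\ref{le:shape}(i) shows that $\int(u+z+|\log z|)^p\bar f\,dy\le C_p$. We conclude with (i).
\end{proof}

\end{document}
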